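# MISSING AT RANDOM, FREQUENTIST VALIDITY AND BAYES FACTORS

Claude

*Autonomous unpublished manuscript*

We determine which frequentist inferences remain valid when the missing data mechanism (MDM) is ignored. The units are i.i.d., the MDM may link different units, and the procedure sees only the nonblank records. A test, confidence set or e-value is then valid for every sample size and every missing at random (MAR) mechanism if and only if it is dominated by a Bayes factor, with a prior on the set of all distributions of one unit. For the wider class of likelihood ignorable mechanisms, in a model with positive densities, the same holds with limits of signed priors on the model parameter. The two classes admit the same valid procedures exactly when the order statistics are boundedly complete. When only whole units are missing, the possible limit laws of the score and the observed fraction under MAR are exactly the solutions of Wald's identity.

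**1. Introduction.** An analyst who ignores the *missing data mechanism* (MDM) treats the recorded values as if nothing else had been sampled. Rubin (1976) showed that this is harmless for Bayesian and direct likelihood inference when the data are *missing at random* (MAR) and the parameters are distinct. Error rates are a separate matter, because an MDM that cancels from the likelihood still governs its sampling distribution [see Seaman, Galati, Jackson and Carlin (2013)].

Lu and Copas (2004) called an MDM *likelihood ignorable* (LIG) if it cancels from the likelihood, and proved that in a complete family LIG is equivalent to MAR. Two questions remain. Which tests and confidence sets keep their error rates when such a mechanism is ignored? And what changes under replication where, as they observed, completeness usually fails and LIG is weaker than MAR?

Existing answers to the first question restrict the mechanism. If it acts independently on each unit, the usual large sample theory applies [Kenward and Molenberghs (1998)], even under a condition weaker than MAR [Morikawa, Kano and Sugasawa (2026)]. If it is a stopping rule, Bayes factors give valid tests [Robbins (1970)], but so do all nonnegative martingales. Ramdas, Ruf, Larsson and Koolen (2020) showed that martingales are necessary in that setting, and theirs is the closest result to ours that we know. Farewell, Daniel and Seaman (2022) related general MAR mechanisms to stopping sets.

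Section 2 sets up the problem for i.i.d. units, mechanisms that may link the units, and procedures that discard blank records. Section 3 proves the main result: validity for all sample sizes and all MAR mechanisms is equivalent to domination by a Bayes factor. The sufficiency is Robbins's argument. The necessity says that a requirement stated purely in terms of error rates forces the existence of a prior.

Section 4 solves the same problem for LIG mechanisms in any model with positive densities. It also identifies the form of completeness under which the two answers agree.

Section 5 treats large samples. It finds every limit law of the score when whole units are missing at random. It also shows that the minimum Bayes factor $e^{-z^2/2}$ is a limiting worst-case significance level. Section 6 comments on the scope of the results.

**2. Missing data and frequentist validity.** Let $Y=(Y_1,\dots,Y_n)$ consist of independent units with common distribution $P$ on $\mathcal Y=\mathcal Y_1\times\cdots\times\mathcal Y_k$, each factor being a Borel subset of $\mathbb R$. Let $R=(R_1,\dots,R_n)$, where $R_i\in\{0,1\}^k$ marks the observed coordinates of unit $i$. Write $y^{(r)}$ for the part of $y$ observed under the pattern $r$. An MDM is a conditional distribution $f(r|y)$ that does not change with $P$. As in Rubin (1976), the following definitions concern the whole sample, so the $R_i$ may be dependent.

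DEFINITION 2.1. An MDM is MAR if $f(r|y)=h_r(y^{(r)})$ for all $y$ and $r$.

DEFINITION 2.2. An MDM is LIG for a model $\{P_\theta:\theta\in\Theta\}$ if there are functions $h_r$, free of $\theta$, such that $E_\theta\{f(r|Y)\mid Y^{(r)}\}=h_r(Y^{(r)})$ almost surely for all $r$ and $\theta$.

Neither definition restricts the probability of the complete pattern. To construct a mechanism it is therefore enough to assign probabilities with sum at most one, and to add the remainder to the complete pattern.

The *file* $X=x(Y,R)$ is the list of the records $(R_i,Y_i^{(R_i)})$ with $R_i\ne0$, in their original order and without the labels $i$. The space $\mathcal X$ of files has one component for each list $(r_1,\dots,r_m)$ of nonzero patterns, $m\ge0$. Let $\mathcal X_M$ be the set of files with at most $M$ records.

For a distribution $G$ on $\mathcal Y$, let $\lambda_G$ be the measure on $\mathcal X$ whose restriction to each component is the product of the corresponding marginals of $G$. Its density is the likelihood that ignores the MDM. Thus every procedure computed from that likelihood is a function of the file. Under either definition, for measurable $t:\mathcal X\to[0,\infty)$,

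$$E\,t(X)=\sum_r E\big[h_r(Y^{(r)})\,t\{x(Y,r)\}\big].\tag{2.1}$$

In particular, the law of $X$ is carried by $\mathcal X_n$ and is at most $2^n\lambda_P$.

DEFINITION 2.3. Fix the null distribution $P$. Then $V_{\rm MAR}(t)$ is the supremum of $E_P\,t(X)$ over all $n$ and all MAR mechanisms. For $P$ in a model, $V_{\rm LIG}(t)$ is the supremum over all $n$ and all LIG mechanisms.

If $t$ is a test function, these are its worst-case sizes. A general $t$ is a valid e-value when the supremum is at most one.

A *prior* $\Pi$ is a probability measure on the set of all distributions on $\mathcal Y$. Put $\lambda_\Pi=\int\lambda_G\,\Pi(dG)$. The *Bayes factor* $B_\Pi$ against $P$ is the density, with respect to $\lambda_P$, of the absolutely continuous part of $\lambda_\Pi$. When the alternatives have densities with respect to $P$, this is the usual prior average of the likelihood ratio.

Two further pieces of notation will be needed. An MDM *realizes* a function $w\ge0$ on $\mathcal X$ if

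$$E_P\,t(X)\ge\int tw\,d\lambda_P\qquad\text{for all }t\ge0.\tag{2.2}$$

If $w$ vanishes off $\mathcal X_M$, we associate with it the function

$$v(y_1,\dots,y_M)=\sum_{m=0}^M\ \sum_{r_1,\dots,r_m\ne0}w\{(r_1,y_1^{(r_1)}),\dots,(r_m,y_m^{(r_m)})\},\tag{2.3}$$

so that $\int v\,dG^M=\int w\,d\lambda_G$ for every $G$.

**3. Necessary and sufficient conditions for validity under MAR.** By the Borel isomorphism theorem, each $\mathcal Y_j$ can be given a compact metric topology with the same Borel sets. Let $\mathcal C$ be the cone of nonnegative functions on $\mathcal X$ that are continuous on each component and vanish off some $\mathcal X_M$.

LEMMA 3.1. *If $w\in\mathcal C$ and $\sup_G\int w\,d\lambda_G<1$, then some MAR mechanism realizes $w$.*

The mechanism is constructed in the Appendix.

THEOREM 3.1. *Let $P$ be any distribution on $\mathcal Y$, let $t\ge0$ be measurable, and let $0<c<\infty$. Then $V_{\rm MAR}(t)\le c$ if and only if there is a prior $\Pi$ such that*

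$$t\le cB_\Pi\qquad\lambda_P\text{-almost everywhere.}$$

PROOF. If $t\le cB_\Pi$, then $t\lambda_P\le c\lambda_\Pi$ as measures. For any MAR mechanism, (2.1) gives

$$E_P\,t(X)\le c\int\sum_rE_G\,h_r(Y^{(r)})\,\Pi(dG)=c.$$

Conversely, suppose that $V_{\rm MAR}(t)\le c$. For $w\in\mathcal C$, apply Lemma 3.1 to $w/b$, where $b$ is any number exceeding $\sup_G\int w\,d\lambda_G$. This yields

$$\int tw\,d\lambda_P\le c\sup_G\int w\,d\lambda_G.\tag{3.1}$$

Define the finite function

$$F(\Pi,w)=c\int w\,d\lambda_\Pi-\int tw\,d\lambda_P.$$

The priors form a convex set that is compact for weak convergence. The function $F$ is affine in each argument. It is continuous in $\Pi$, because $G\mapsto\int w\,d\lambda_G$ is continuous. Under these conditions the minimax theorem of Fan (1953) gives

$$\max_\Pi\inf_{w\in\mathcal C}F(\Pi,w)=\inf_{w\in\mathcal C}\max_\Pi F(\Pi,w),$$

and the right side is nonnegative by (3.1). Hence a single $\Pi$ satisfies $\int tw\,d\lambda_P\le c\int w\,d\lambda_\Pi$ for all $w\in\mathcal C$. It follows that $t\lambda_P\le c\lambda_\Pi$ on every component. Removing a $\lambda_P$-null set that carries the singular part of $\lambda_\Pi$ gives $t\le cB_\Pi$. □

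COROLLARY 3.1. *Let validity refer to all $n$ and all MAR mechanisms, and disregard null sets.*

(a) *A rejection region has valid level $\alpha$ if and only if it lies in $\{B_\Pi\ge1/\alpha\}$ for some prior $\Pi$.*

(b) *A confidence set has valid coverage $1-\alpha$ if and only if, for each $\theta$, there is a prior such that $\theta$ is covered whenever the Bayes factor against $P_\theta$ is below $1/\alpha$.*

(c) *Let $t(Y_1,\dots,Y_m)$, $m\ge0$, be a nonnegative martingale with mean one under $P$, and put $t=0$ on files containing a partial record. Then $t$ is a valid e-value if and only if the martingale equals the Bayes factor of one prior for all $m$.*

PROOF. Parts (a) and (b) apply the theorem to indicators. In (c), $t\le B_\Pi$ and $\int B_\Pi\,dP^m\le1=\int t\,dP^m$ force equality. □

Part (c) separates MAR from optional stopping, under which every such martingale is valid. The next examples show how much more MAR permits.

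EXAMPLE 3.1. Let $k=1$ and let $P$ be continuous. Let $t$ indicate that the file consists of exactly $m$ values in increasing order. Bayes factors are symmetric in the records, so $t\le cB_\Pi$ implies $1\le cB_\Pi$ almost everywhere on $\mathcal Y^m$. Hence $V_{\rm MAR}(t)=1$. A MAR mechanism can turn i.i.d. data into a perfect trend of any prescribed length, with probability arbitrarily near one.

EXAMPLE 3.2. Let $\mathcal Y$ be finite and $P$ positive. By the theorem, the worst-case probability of a given file $x$ is

$$\lambda_P\{x\}\big/\max_G\lambda_G\{x\},$$

its likelihood ratio against the saturated model. For a fair coin, consider rejecting only when exactly 100 tosses are observed and at least 59 are heads. Under every stopping rule the size is below $0.045$. Under MAR the worst-case size is $2^{-100}/(0.59^{59}\,0.41^{41})\approx0.196$. One file with 59 heads gives the lower bound, and the alternative $0.59$ gives the upper bound.

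**4. Extension to likelihood ignorable mechanisms.** In this section the $P_\theta$ have positive densities with respect to a product of $\sigma$-finite measures on the $\mathcal Y_j$, and $P$ belongs to the model. Write $\lambda_\theta=\lambda_{P_\theta}$.

LEMMA 4.1. *Let $w\ge0$ be bounded and measurable and vanish off some $\mathcal X_M$. If $\int w\,d\lambda_\theta$ has the same value $b<1$ for all $\theta$, then some LIG mechanism realizes $w$.*

A *signed prior* is a finitely supported signed measure $\Pi$ on $\Theta$ with total mass one. For it we put $B_\Pi=\sum_\theta\Pi\{\theta\}\,d\lambda_\theta/d\lambda_P$.

Negative weights can be avoided under a condition of the kind studied by Diaconis and Freedman (1987). Say that the model has the *de Finetti property* if there are sufficient statistics $U_n$ for $(Y_1,\dots,Y_n)$ such that, for each $m$,

$$\sup_u\inf_\theta\big\|\mathcal L(Y_1,\dots,Y_m\mid U_n=u)-P_\theta^m\big\|_{\rm TV}\to0\qquad(n\to\infty).\tag{4.1}$$

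LEMMA 4.2. *The de Finetti property holds for the multivariate normal model with unrestricted mean and with covariance either known or unrestricted. It also holds for every log-linear model $P_\theta\{y\}\propto\exp\{\theta^Tg(y)\}$, $\theta\in\mathbb R^d$, with $\mathcal Y$ finite and $g$ integer valued.*

Both lemmas are proved in the Appendix.

THEOREM 4.1. *Let $t\ge0$ be measurable and $0<c<\infty$. Then $V_{\rm LIG}(t)\le c$ if and only if there are signed priors $\Pi_j$ on $\Theta$ such that*

$$\int_{\mathcal X_M}(t-cB_{\Pi_j})^+\,d\lambda_P\to0\quad(j\to\infty)\qquad\text{for every }M.\tag{4.2}$$

*If the model has the de Finetti property, the $\Pi_j$ can be taken to be probability measures.*

PROOF. Under a LIG mechanism, (2.1) shows that each $d\lambda_\theta/d\lambda_P$ has expectation one under $P$. So does each $B_{\Pi_j}$. Therefore

$$E_P\,t(X)\le c+2^n\int_{\mathcal X_n}(t-cB_{\Pi_j})^+\,d\lambda_P,$$

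which proves sufficiency.

Now let $V_{\rm LIG}(t)\le c$. Mechanisms with a fixed pattern show that $t$ is integrable on each component. It suffices to show that, for each $M$, $t$ lies in the closure in $L^1(\mathcal X_M,\lambda_P)$ of the convex set $\{cB_\Pi-q:q\ge0\}$. If it does not, the Hahn–Banach theorem supplies a bounded $w$ on $\mathcal X_M$ with

$$\int tw\,d\lambda_P>\sup_{\Pi,\,q\ge0}\int(cB_\Pi-q)\,w\,d\lambda_P.$$

Since the supremum is finite, we may take $w\ge0$. Since $\Pi$ ranges over signed priors, finiteness also makes $\int w\,d\lambda_\theta$ equal to a constant $b$. Thus $\int tw\,d\lambda_P>cb$. For $b'$ slightly above $b$, Lemma 4.1 realizes $w/b'$ and gives $E_P\,t(X)>c$, a contradiction.

If $\Pi$ ranges only over probability measures, the same separation gives $w\ge0$ and a number $b>\sup_\theta\int w\,d\lambda_\theta$ with $\int tw\,d\lambda_P>cb$. Let $v$ be as in (2.3). By (4.1), $E(v\mid U_n)\le b$ for some $n>M$. Extend $w$ by giving it the value $b-E(v\mid U_n)$ on files of $n$ complete records. Then $\int w\,d\lambda_\theta=b$ for all $\theta$, and the contradiction follows as before. □

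Call the model *symmetrically complete* if, for every $n$, each bounded symmetric $u$ with $E_\theta\,u(Y_1,\dots,Y_n)=0$ for all $\theta$ vanishes almost everywhere. This is bounded completeness of the order statistics [see Mattner (1996)]. The saturated multinomial model has this property. The model $N(\theta,1)$ does not, although it is complete for a single observation. The following result is the counterpart, for replicated data, of the theorem of Lu and Copas.

THEOREM 4.2. *The following are equivalent.*

(a) *The model is symmetrically complete.*

(b) *For each LIG mechanism there is a MAR mechanism, with the same $n$, that gives the unordered file the same distribution under every $P_\theta$.*

(c) *$V_{\rm LIG}(t)=V_{\rm MAR}(t)$ for every $t\ge0$.*

PROOF. Assume (a). We symmetrize the MAR counterpart used by Morikawa, Kano and Sugasawa (2026). Put

$$\bar h_r(y^{(r)})=\frac1{n!}\sum_\sigma h_{\sigma r}\{(\sigma y)^{(\sigma r)}\},$$

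where $\sigma$ permutes the units. Replacing $h_r$ by $\bar h_r$ leaves (2.1) unchanged for symmetric $t$. The sum $\sum_r\bar h_r$ is bounded and symmetric and has mean one under every $P_\theta$. By (a) it equals one almost everywhere.

It remains to remove the exceptional set. Take the dominating measure to be a product of probability measures, and choose increasing finite partitions generating the Borel sets of each $\mathcal Y_j$. Let $h_{r,l}$ be the average of $\bar h_r$ over the product cell of level $l$ containing $y^{(r)}$, or zero if that cell is null. If no coordinate of $y$ lies in a null cell, then $\sum_rh_{r,l}=1$. Otherwise the sum is at most one, since moving those coordinates into nonnull cells decreases no term. Thus the functions $\liminf_lh_{r,l}$ have sum at most one everywhere. They equal the $\bar h_r$ almost everywhere by martingale convergence, and (b) follows.

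Assume (b). A Bayes factor is symmetric, so its expectation is at most one under every LIG mechanism. Theorem 3.1 then gives $V_{\rm LIG}\le V_{\rm MAR}$. The reverse inequality holds because MAR implies LIG.

Finally, suppose that (a) fails for a nonzero symmetric $u$ on $\mathcal Y^m$, scaled so that $|u|\le1/2$. Some $G$ with bounded density with respect to $P$ has $\int u\,dG^m\ne0$. Otherwise the polynomial

$$\int u\prod_{i=1}^m\Big\{\sum_{j=1}^m a_j1_{A_j}(y_i)\Big\}\,dP^m$$

would vanish for all $a_j\ge0$, and its coefficient of $a_1\cdots a_m$ would show that $u$ integrates to zero over every rectangle. Choose the sign of $u$ so that $\int u\,dG^m>0$.

Split a sample of size $2m$ into halves $y'$ and $y''$. Observe only $y'$ with probability $\{1+u(y')-u(y'')\}/2$, and otherwise only $y''$. This MDM is LIG, and the file has density $1+u$ with respect to $P^m$. For $t=d\lambda_G/d\lambda_P$ we obtain $E_P\,t(X)=1+\int u\,dG^m>1$, whereas $V_{\rm MAR}(t)\le1$. So (c) fails. □

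EXAMPLE 4.1. Take the model $N(\theta,1)$ with $P=N(0,1)$. Let $t$ reject when exactly $m$ values are observed and $\sqrt m\,\bar y>z>0$. Then

$$V_{\rm LIG}(t)=e^{-z^2/2}\qquad\text{for every }m.$$

The prior at $\theta=z/\sqrt m$ gives the upper bound. The lower bound follows from Theorem 4.1, because $B_\Pi\le\exp(m\bar y^2/2)$ for every probability measure on $\Theta$. For $m=1$, on the other hand, the alternative $G=P(\,\cdot\mid Y_1>z)$ shows that $V_{\rm MAR}(t)=1-\Phi(z)$. At $z=1.645$ the two sizes are $0.26$ and $0.05$.

**5. Likelihood inference in large samples.** Let $g:\mathcal Y\to\mathbb R^d$ have mean zero and identity covariance under $P$. In applications it is the standardized score. Suppose first that only whole units are missing, so that $R$ is a subset of $\{1,\dots,n\}$. Put

$$S_n=n^{-1/2}\sum_{i\in R}g(Y_i),\qquad T_n=|R|/n.$$

In the exponential family $dP_\theta\propto e^{\theta^Tg}\,dP$ this pair determines the likelihood. The log likelihood ratio at $\theta=\beta/\sqrt n$ is $\beta^TS_n-T_n|\beta|^2/2+o(1)$.

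THEOREM 5.1. *For a random pair $(S,T)$ in $\mathbb R^d\times[0,1]$, the following are equivalent.*

(a) *There are MAR mechanisms deleting whole units, one for each $n$, such that $(S_n,T_n)$ converges in law to $(S,T)$ under $P$.*

(b) *The pair satisfies Wald's identity*

$$E\exp(\beta^TS-T|\beta|^2/2)=1\qquad\text{for all }\beta\in\mathbb R^d.\tag{5.1}$$

*If the model is the exponential family above and $\Theta$ is a neighbourhood of zero, MAR may be replaced by LIG in* (a).

PROOF. Let $\xi\sim N(0,I)$ be independent of $(S,T)$. By moment generating functions, (5.1) is equivalent to

$$S+\sqrt{1-T}\,\xi\sim N(0,I).\tag{5.2}$$

Let $\gamma$ be the characteristic function of $g(Y_1)$, let $U=\sum_{i=1}^ng(Y_i)$, and let $H=\sum_rh_r(Y^{(r)})$. Under MAR, $H=1$. Under LIG in the exponential family, $E_\theta H=1$ for all $\theta$, so $E(H\mid U)=1$ by completeness. In both cases

$$E\big\{e^{iu^TS_n}\gamma(u/\sqrt n)^{n-|R|}\big\}=E\big(He^{iu^TU/\sqrt n}\big)=\gamma(u/\sqrt n)^n.$$

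Letting $n\to\infty$ gives (5.2). The Appendix constructs the MAR mechanisms needed for the converse. □

The necessity of (5.1) is familiar from the theory of locally asymptotically quadratic likelihoods [Le Cam and Yang (2000)]. The new point is that MAR imposes no further restriction on the limit.

EXAMPLE 5.1. Let $d=1$ and $0<\rho<1$, and write $\phi_\tau$ for the $N(0,\tau I)$ density. Completing the square shows that

$$p\,\phi_{1-\rho}(x-z\sqrt\rho)\le\phi_1(x)\quad\text{for all }x,\qquad p=\sqrt{1-\rho}\;e^{-z^2/2}.$$

Give $(S,T)$ an atom of mass $p$ at $(z\sqrt\rho,\rho)$. Put the remaining mass on $T=1$, with density equal to the difference of the two sides. Then (5.2) holds. With $\rho=0.8$ and $z=2$, at most a fifth of the units are missing in the limit, yet the standardized score $S/\sqrt T$ equals 2 with probability $0.06$.

A rule that inspects units one at a time and reports all those inspected cannot do this. By Donsker's theorem its limits have the form $(W_T,T)$ for a Brownian motion $W$, and $W_\rho$ has no atoms. So the gap between MAR and sequential mechanisms found by Robins and Gill (1997) persists in large samples.

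The prior in Theorem 3.1 is nonparametric. For tests based on the score it becomes a prior on the local parameter. Let $D\subset(0,\infty)$, and let $\psi(\cdot,\tau):\mathbb R^d\to[0,1]$ be almost everywhere continuous for each $\tau\in D$. Consider test functions $t_m$ such that, for each $\tau\in D$ and $N=\lfloor m\tau\rfloor$,

$$t_m(Y_1,\dots,Y_N)-\psi\Big(m^{-1/2}\sum_{i\le N}g(Y_i),\,\tau\Big)\to0\quad\text{in probability under }P.\tag{5.3}$$

This condition involves only ordinary complete samples. It is the standard approximation for score, Wald and likelihood ratio tests in regular models.

THEOREM 5.2. *Assume* (5.3) *and let $c=\liminf_m V_{\rm MAR}(t_m)$. There is a probability measure $\pi$ on $\mathbb R^d$ such that, for every $\tau\in D$ and almost every $s$,*

$$\psi(s,\tau)\le c\int\exp(\beta^Ts-\tau|\beta|^2/2)\,\pi(d\beta).\tag{5.4}$$

The proof is in the Appendix.

COROLLARY 5.1. *Let $d=1$ and $z>0$, and let $g(Y_1)$ have a finite moment generating function near zero. Let $t_m$ reject when the file consists of exactly $m$ complete records and $s=m^{-1/2}\sum g(y_i)$ exceeds $z$. Then*

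$$V_{\rm MAR}(t_m)\to e^{-z^2/2}.$$

*With $|s|>z$ in place of $s>z$, the limit is $1/\max_\beta\{e^{-\beta^2/2}\cosh(\beta z)\}$.*

PROOF. Take $D=\{1\}$. Then (5.4) gives $1\le ce^{s^2/2}$ for almost all $s>z$, so $c\ge e^{-z^2/2}$. For the two-sided test, first average (5.4) over $s$ and $-s$.

For the upper bounds, the alternative $dG_\beta\propto e^{\beta g/\sqrt m}\,dP$ has likelihood ratio $\exp\{\beta s-\beta^2/2+o(1)\}$ on these files, with a nonrandom remainder. Apply Theorem 3.1 with the prior at $G_z$, or with equal masses at $G_{\pm\beta}$ for the maximizing $\beta$. □

For nominal level $0.05$ the limits are $0.26$ and $0.29$. They are the lower bounds on the Bayes factor in favour of a point null due to Edwards, Lindman and Savage (1963) and, for symmetric priors, Berger and Sellke (1987). Here they arise as frequentist error rates.

**6. Remarks.**

REMARK 6.1. The prior in Theorem 3.1 appears because the procedure disregards the number and positions of the blank records, as the likelihood does. Suppose instead that $n$ is fixed and $t$ may depend on all of $(r,y^{(r)})$. Any continuous nonnegative functions $w_r(y^{(r)})$ with sum at most one extend to a MAR mechanism. The same minimax argument then gives domination by the observed-data likelihood ratio of some law on $\mathcal Y^n$, which need not be a mixture of i.i.d. laws. This duality is related to the representation of observed-data laws by MAR models in Gill, van der Laan and Robins (1997).

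REMARK 6.2. The necessity results use mechanisms that link the units. They make no claim about the smaller class of mechanisms that act independently on each unit. Linking alone does not spoil the normal approximation: if $T_n$ tends to a positive constant in Theorem 5.1, then (5.1) makes $S/\sqrt T$ standard normal.

REMARK 6.3. Sections 3 and 4 allow arbitrary patterns within a unit. Theorem 5.1 is limited to whole units, and we have not classified the limit laws when records may be partial.

## APPENDIX

PROOF OF LEMMA 3.1. Let $w$ vanish off $\mathcal X_M$, where $M\ge2$. We sample indices from a window of random scale, a device used in prediction by Drucker (2013).

Let $n=M^L$ with $L\ge2$. For $0\le l\le L$, divide $\{1,\dots,n\}$ into $M^l$ equal intervals, said to be of level $l$. Choose $l$ uniformly from $\{0,\dots,L-1\}$, and then an interval $A$ of level $l$ uniformly. Let $A_1,\dots,A_M$ be its subintervals of level $l+1$, from left to right. Choose $I_j$ uniformly from $A_j$, independently for each $j$. Thus $I_1<\dots<I_M$.

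Fix $y\in\mathcal Y^n$ and let $G_A$ be the empirical distribution of $(y_i:i\in A)$. We claim that, for each continuous $v$,

$$\sup_y\Big|E\,v(y_{I_1},\dots,y_{I_M})-E\int v\,dG_A^M\Big|\to0\qquad(L\to\infty).\tag{A.1}$$

For $|u|\le1$, write $G_Au=\int u\,dG_A$, and let $e_l$ be the average of $(G_Au)^2$ over the intervals of level $l$. Since $G_A$ is the mean of the $G_{A_j}$,

$$E\,\frac1M\sum_j(G_{A_j}u-G_Au)^2=\frac1L\sum_{l=0}^{L-1}(e_{l+1}-e_l)\le\frac1L.$$

Hence $E|G_{A_j}u-G_Au|\le\sqrt{M/L}$ for each $j$. If $v=\prod_ju_j(y_j)$ with $|u_j|\le1$, the difference in (A.1) is therefore at most $M\sqrt{M/L}$. The Stone–Weierstrass theorem extends (A.1) to all continuous $v$.

Now take $v$ from (2.3). By hypothesis and (A.1), for large $L$ we have $E\,v(y_{I_1},\dots,y_{I_M})\le1$ for every $y$. If the nonblank units of $r$ are $i_1<\dots<i_m$ with $m\le M$, put

$$h_r(y^{(r)})=\Pr(I_1=i_1,\dots,I_m=i_m)\,w\{x(y,r)\}.$$

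The sum of these terms is $E\,v(y_{I_1},\dots,y_{I_M})\le1$, so they define a MAR mechanism. For each $m$ the index probabilities sum to one. The contribution of these patterns to (2.1) is thus $\int tw\,d\lambda_P$. □

PROOF OF LEMMA 4.1. The function $v$ in (2.3) has $E_\theta v=b$ for all $\theta$, and $0\le v\le K$ for some $K\ge1$. Put $\delta=(1-b)/3$. Divide $n=MN$ units into $N$ consecutive groups of size $M$, and let $v_i$ be the value of $v$ on group $i$.

Given $y$, let $\zeta_1,\dots,\zeta_N$ be independent, with values in $\{0,K\}$ and means $v_1,\dots,v_N$. Define

$$a_i(y)=\Pr\Big\{\frac1{N-1}\sum_{j\ne i}\zeta_j\le b+\delta\ \Big|\ y\Big\}.$$

Under every $P_\theta$ the $\zeta_j$ are i.i.d. on $\{0,K\}$ with mean $b$. So $p_N=E_\theta a_i$ is free of $\theta$, and $p_N\to1$.

For each group $i$ and each $0\le m\le M$, consider the patterns $r$ whose nonblank units are the first $m$ units of that group. Assign each of them the probability

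$$\frac{a_i(y)\,w\{x(y,r)\}}{Np_N},$$

adding the contributions of the different groups to the empty pattern. The total is $\sum_ia_iv_i/(Np_N)$. If the mean of the $v_i$ is at most $b+2\delta$, the total is at most $(1-\delta)/p_N$. Otherwise Chebyshev's inequality gives $\max_ia_i=O(1/N)$, uniformly in $y$. For large $N$ the total is thus at most one everywhere.

The factor $a_i/p_N$ is independent of group $i$ and has mean one under every $P_\theta$. Hence the MDM is LIG, and (2.1) gives (2.2). This factor plays the part of the ancillary statistic in Example 3.3 of Lu and Copas (2004). □

PROOF OF LEMMA 4.2. With known covariance $\Sigma$, take $U_n=\bar Y$. Given $U_n=u$, the first $m$ units are normal with common mean $u$ and covariance $(I_m-n^{-1}\mathbf 1\mathbf 1^T)\otimes\Sigma$. The distance to $N(u,\Sigma)^m$ is free of $u$ and tends to zero.

With unknown covariance, take the maximum likelihood estimate $U_n=(\bar Y,\hat\Sigma)$. By rotation invariance, the residuals $\hat\Sigma^{-1/2}(Y_i-\bar Y)$ are independent of $U_n$. The first $m$ of them form a matrix distributed as $(I_m-n^{-1}\mathbf 1\mathbf 1^T)^{1/2}\sqrt n\,O$, where $O$ is an $m\times k$ corner of a uniform orthogonal matrix of order $n-1$. The matrix $\sqrt n\,O$ converges in total variation to a standard normal matrix [Diaconis, Eaton and Lauritzen (1992)]. This gives (4.1) with $\theta=u$.

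For the log-linear model take $U_n=\sum g(Y_i)$. Given $U_n=u$, all compatible samples are equally likely. Let $q$ maximize the entropy $\mathcal H$ among distributions under which $g$ has mean $u/n$. We use three standard facts [Csiszár and Shields (2004)]. The distribution $q$ is a limit of members of the model. Every $p$ with the same mean has $\mathcal H(p)\le\mathcal H(q)-|p-q|^2/2$. The number of samples with a given empirical distribution $p$ lies between $(n+1)^{-|\mathcal Y|}e^{n\mathcal H(p)}$ and $e^{n\mathcal H(p)}$.

If a polyhedron with an integer constraint matrix contains an integer point, each of its points is within a bounded distance of one of its integer points, the bound depending only on the matrix [Cook, Gerards, Schrijver and Tardos (1986)]. So some compatible empirical distribution is within $O(1/n)$ of $q$. The conditional probability that $|p-q|>\varepsilon$ is therefore at most $(n+1)^{2|\mathcal Y|}\exp[-n\{\varepsilon^2/2-o(1)\}]$, uniformly in $u$. Given $p$, the first $m$ units are drawn without replacement, and their law is within $m^2/n$ of $p^m$. This proves (4.1). □

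The last two proofs share two tools. First, truncating, centring and standardizing $g$ gives, for large $n$, a function $g_n$ with mean zero and identity covariance under $P$ such that

$$|g_n|\le n^{1/16},\qquad E_P|g_n-g|^2\to0.$$

Second, let $Z=\sum\zeta_i$ be a sum of independent vectors with mean $b$ and covariance $\Sigma$, and let $Z'\sim N(b,\Sigma')$. If $w$ has bounded derivatives up to order three, Lindeberg's replacement argument gives

$$|E\,w(Z)-E\,w(Z')|\le K\Big(\sum E|\zeta_i|^3+\|\Sigma-\Sigma'\|\Big).\tag{A.2}$$

Here $K$ depends only on $d$ and the derivative bounds, and $\|\cdot\|$ is the Frobenius norm.

PROOF THAT (b) IMPLIES (a) IN THEOREM 5.1. For $r\subset\{1,\dots,n\}$ put

$$s_r=n^{-1/2}\sum_{i\in r}g_n(y_i),\qquad C_r=n^{-1}\sum_{i\in r}g_n(y_i)g_n(y_i)^T.$$

Under any MAR mechanism, $S_n-s_R$ is the conditional expectation of $n^{-1/2}\sum_{i=1}^n(g-g_n)(Y_i)$ given $(R,Y^{(R)})$. Its mean square is thus at most $E_P|g-g_n|^2$, and we may work with $s_R$.

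Let $\mu$ be the law of $(S,T)$, and fix $0<\varepsilon<1/2$. For $a=(a_1,a_2)\in\mathbb R^d\times[0,1]$ write

$$b_a=\sqrt{1-2\varepsilon}\,a_1,\qquad\tau=\tau_a=(1-2\varepsilon)a_2+\varepsilon\in[\varepsilon,1-\varepsilon].$$

Let $\mu_\varepsilon$ be the law of $(b_a+\sqrt\varepsilon\,\xi',\tau_a)$, where $a\sim\mu$ and $\xi'$ is an independent standard normal vector. Then $\mu_\varepsilon$ satisfies (5.2), and $\mu_\varepsilon\to\mu$ weakly as $\varepsilon\to0$. Choose a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ with $\int\chi(s)\,d\mu_\varepsilon\ge1-\varepsilon$, and put

$$w_a(s)=\chi(s)\,\phi_\varepsilon(s-b_a)/\phi_\tau(s).$$

These functions and their derivatives up to order three are bounded uniformly in $a$. Since $\phi_{\tau(1-\tau)}(s-\tau x)=\phi_\tau(s)\phi_{1-\tau}(x-s)/\phi_1(x)$, we have, for every $x$,

$$\iint w_a(s)\,\phi_{\tau(1-\tau)}(s-\tau x)\,ds\,\mu(da)\le\int\frac{\phi_{1-\tau+\varepsilon}(x-b_a)}{\phi_1(x)}\,\mu(da)=1.\tag{A.3}$$

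The final equality is (5.2) for $\mu_\varepsilon$, written as an identity of continuous densities.

Now define

$$h_r=(1-\varepsilon)\int\tau^{|r|}(1-\tau)^{n-|r|}\,w_a(s_r)\,1\{\|C_r-\tau I\|\le n^{-1/4}\}\,\mu(da).$$

This depends only on $y^{(r)}$. To bound $\sum_rh_r$, fix $y$, and let $x$ and $C$ be the values of $s_r$ and $C_r$ for the full set. Let the random set $J$ contain each index independently with probability $\tau$. Then

$$\sum_rh_r=(1-\varepsilon)\int E\big[w_a(s_J)\,1\{\|C_J-\tau I\|\le n^{-1/4}\}\big]\,\mu(da),$$

and $E\|C_J-\tau C\|^2\le n^{-3/4}$.

If $\|C-I\|>2n^{-1/4}/\varepsilon$, Chebyshev's inequality makes the sum $O(n^{-1/4})$. Otherwise drop the indicator. The vector $s_J$ has mean $\tau x$ and covariance $\tau(1-\tau)C$, and its independent terms are bounded by $n^{-7/16}$. By (A.2) and (A.3), the sum is at most $1-\varepsilon+o(1)$. Both bounds are uniform in $y$, so for large $n$ the $h_r$ define a MAR mechanism.

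Finally let $Y\sim P^n$, with $J$ independent of $Y$. For each $a$, the pair $(s_J,|J|/n)$ converges in law to $(N(0,\tau I),\tau)$, and the indicator tends to one in probability. For continuous $F$ with $0\le F\le1$, it follows that

$$\liminf_nE\,F(s_R,T_n)\ge(1-\varepsilon)\int F\chi\,d\mu_\varepsilon\ge\int F\,d\mu_\varepsilon-2\varepsilon.$$

Applying this to $1-F$ gives the matching upper bound. A diagonal choice $\varepsilon=\varepsilon_n\to0$, over a countable convergence determining family of functions $F$, completes the proof. □

PROOF OF THEOREM 5.2. By Theorem 3.1, along a subsequence there are numbers $c_m\to c$ and priors $\Pi_m$ with $t_m\lambda_P\le c_m\lambda_{\Pi_m}$. Put $\beta_G=\sqrt m\int g_m\,dG$, and let $\pi_m$ be the law of $\beta_G$ under $\Pi_m$. Pass to a further subsequence along which $\pi_m$ converges vaguely to a subprobability measure $\pi$.

Fix $\tau\in D$ and a smooth, compactly supported $w\ge0$ on $\mathbb R^d$. With $N=\lfloor m\tau\rfloor$ and $Z=m^{-1/2}\sum_{i\le N}g_m(Y_i)$, put

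$$W_m=w(Z)\,1\Big\{\Big\|N^{-1}\sum_{i\le N}g_m(Y_i)g_m(Y_i)^T-I\Big\|\le m^{-1/4}\Big\},$$

and let $\tilde w(\beta)=\int w(s)\phi_\tau(s-\tau\beta)\,ds$. We claim that, uniformly over all distributions $G$,

$$E_GW_m\le\tilde w(\beta_G)+o(1).\tag{A.4}$$

Let $C_G=\int g_mg_m^T\,dG$. If $\|C_G-I\|>2m^{-1/4}$, Chebyshev's inequality gives the indicator expectation $O(m^{-1/4})$. Otherwise $Z$ has mean $(N/m)\beta_G$ and bounded covariance $(N/m)(C_G-\beta_G\beta_G^T/m)$. If $|\beta_G|>m^{1/4}$, then $Z$ falls in the support of $w$ with probability $O(m^{-1/2})$. If $|\beta_G|\le m^{1/4}$, the mean is $\tau\beta_G+o(1)$ and the covariance is $\tau I+o(1)$, so (A.2) applies. This proves (A.4).

Consequently

$$E_P(t_mW_m)\le c_m\Big\{\int\tilde w\,d\pi_m+o(1)\Big\}.$$

Under $P$ the indicator in $W_m$ tends to one in probability. By (5.3) and the central limit theorem, the left side tends to $\int\psi(s,\tau)w(s)\phi_\tau(s)\,ds$. The right side tends to $c\int\tilde w\,d\pi$, because $\tilde w$ is continuous and vanishes at infinity. As $w$ is arbitrary,

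$$\psi(s,\tau)\,\phi_\tau(s)\le c\int\phi_\tau(s-\tau\beta)\,\pi(d\beta)\qquad\text{for almost every }s.$$

Dividing by $\phi_\tau(s)$ gives (5.4). Any missing mass of $\pi$ may be placed at zero. □
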